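\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\def\b{\boldsymbol{b}}
\def\c{\boldsymbol{c}}
\def\f{\boldsymbol{f}}
\def\g{\boldsymbol{g}}
\def\u{\boldsymbol{u}}
\def\v{\boldsymbol{v}}
\def\w{\boldsymbol{w}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\bxi{\boldsymbol{\xi}}
\def\bH{\boldsymbol{H}}
\def\bI{\boldsymbol{I}}
\def\bP{\boldsymbol{P}}
\def\bQ{\boldsymbol{Q}}
\def\bU{\boldsymbol{U}}
\def\bX{\boldsymbol{X}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cO{\mathcal{O}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\renewcommand{\Re}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}

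\title{\LARGE \bf A Sharp Threshold for Sparse Subspace Clustering \\ with Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Subspace Clustering (SSC) is commonly applied to incomplete data by filling the missing entries with zeros, with or without a projection onto the coordinates observed in the point being expressed. For random $d$-dimensional subspaces of $\Re^D$ with about $\rho d$ points each, the existing guarantees for these two methods allow a fraction of missing entries of order $\log(\rho)/d$. We show that for arbitrary fixed observation patterns this fraction can approach $1/2$, which is optimal, and that for random patterns it can approach $1$. In the latter case, when all parameters are polynomial in $d$, we find the threshold with its exact constant. For a bounded number of subspaces it is an observed fraction of $\sqrt{d/(D-d)}$. Above the threshold, the connected components of the affinity graph are exactly the true clusters. Below it, under mild sampling conditions, some point is expressed incorrectly for all values of the regularization parameter in any polynomial range. The threshold is the same for the two methods. The projection has a different benefit, which we also prove: it enlarges the range of parameters for which the method works.
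\end{abstract}

\section{INTRODUCTION} \label{section:Introduction}

\IEEEPARstart{M}{any} data sets are well described by a union of low-dimensional linear subspaces, and \emph{subspace clustering} is the task of grouping their points by subspace when the subspaces are unknown \cite{VMS}. Sparse Subspace Clustering (SSC) \cite{EV} regresses each point on the others with an $\ell_1$ penalty, and applies spectral clustering to the graph of non-zero coefficients. Its standard guarantees, for exact \cite{SC} and for noisy data \cite{WX,SEC}, say that this graph has no edges between different subspaces. Correct clustering also requires each cluster to be connected, which is a separate question \cite{NH}.

For data with missing entries, two simple versions of SSC were studied experimentally in \cite{YRV}. \emph{Zero-Filled} SSC (ZF-SSC) replaces the missing entries by zeros. \emph{Projected-Zero-Filled} SSC (PZF-SSC) also discards the coordinates that are missing from the point being expressed. Deterministic conditions for an equality-constrained formulation appear in \cite{WAA}. For $d$-dimensional random subspaces of $\Re^D$ with $\rho d+1$ points each, Tsakiris and Vidal \cite{TV} showed that both methods tolerate a fraction of missing entries of order $\log(\rho)/d$, with a better constant for PZF-SSC. Charles, Jalali and Willett \cite{CJW} obtained the same order for ZF-SSC. To our knowledge these remain the best bounds for either method, and no matching negative result is known.

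Other algorithms have also been analyzed. Heckel and B\"olcskei \cite{HB} proved that thresholding the correlations between zero-filled points makes no false connections when a sufficiently small fraction of the entries is missing; \cite{LHTB} extends this type of guarantee to ensembles of $K$-subspaces. A bias-corrected Dantzig selector is proposed in \cite{CMS}, a local completion method is analyzed in \cite{EBN}, and identifiability is studied in \cite{PN}. For complete data, exact clustering under the random model is known for greedy methods \cite{PCS}.

In this paper we determine how many missing entries ZF-SSC and PZF-SSC tolerate. First, we replace the main condition of \cite{TV} by a non-asymptotic one that allows the missing fraction to approach $1/2$ for arbitrary patterns, and $1$ for random patterns (Theorem \ref{thm:arbitrary}). Second, for random patterns we find the critical observed fraction $p_*$. Above $p_*$ both methods cluster all points exactly (Theorem \ref{thm:above}), and below $p_*$ both fail (Theorem \ref{thm:below}). For example, with a bounded number of subspaces, constant $\rho$ and $D=d^2$, the tolerable missing fraction is $1-(1+o(1))/\sqrt d$, whereas the earlier bounds are $O(1/d)$. Third, we exhibit a range of the regularization parameter $\lambda$ in which PZF-SSC succeeds and ZF-SSC fails (Theorem \ref{thm:separation}). The comparison in \cite{TV} was between two sufficient conditions.

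The earlier analyses of SSC bound the effect of erasures by the norm of the erased part of a point, which must then be smaller than a typical correlation. Instead we work with the correlations between zero-filled points themselves, as \cite{HB} does for thresholding. We use the dual certificates of \cite{SC,WX,TV}, and follow them along the regularization path. A maximal inequality for this path (Lemma \ref{lem:path}) is what lets the converse cover a whole range of $\lambda$ at once.

We fix notation in \S\ref{subsection:Notation} and recall the earlier guarantee in \S\ref{section:Review}. The results are stated and discussed in \S\ref{section:Theory} and proved in \S\ref{section:Proofs}. Standard probabilistic facts are collected in the appendix.

\subsection{Notation and Main Objects} \label{subsection:Notation}

We write $[D]=\{1,\dots,D\}$, and $\norm{\cdot}$ for the Euclidean or operator norm. For $\w\neq\boldsymbol 0$ we set $\hat\w=\w/\norm{\w}$, and $\hat{\boldsymbol 0}$ is some fixed unit vector. The probability that a standard normal variable exceeds $\tau$ is $\Psi(\tau)$.

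\begin{dfn} \label{dfn:Objects}
The following objects are used throughout.
\begin{enumerate}
\item {\bf The data:} Unit vectors $\x_1,\dots,\x_N\in\Re^D$ are drawn from $n\ge2$ subspaces. The points drawn from one subspace form a \emph{cluster}. We let $\cC_j$ index the other points in the cluster of $\x_j$, and $\cO_j$ the points outside it.

\item {\bf The patterns:} Point $\x_j$ is observed on a set $\Omega_j\subset[D]$ of size $D-m\ge1$. The missing fraction is $\omega=m/D$ and the observed fraction is $p=1-\omega$. We let $\bP_j$ be the coordinate projection onto $\Omega_j$, and set $\bP_{jk}=\bP_j\bP_k$ and $\bar\x_j=\bP_j\x_j$.

\item {\bf The Lasso problems:} Point $j$ is expressed by solving
\begin{align}
\min_{\c}\ \norm{\c}_1+\frac\lambda2\Big\lVert\bar\x_j-\sum_{k\ne j}c_k\w_k\Big\rVert^2, \label{eq:lasso}
\end{align}
where $\w_k=\bar\x_k$ for ZF-SSC and $\w_k=\bP_j\bar\x_k$ for PZF-SSC. A solution is \emph{subspace preserving} if it is supported in $\cC_j$. The \emph{reduced problem} is \eqref{eq:lasso} restricted to such $\c$.

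\item {\bf The correlations:} We set $z_{jk}=\langle\bar\x_j,\bar\x_k\rangle$, which equals $\langle\bar\x_j,\w_k\rangle$ for both methods. Further, $\zeta_j=\max_{k\in\cC_j}\abs{z_{jk}}$ and $\eta_j=\norm{\bar\x_j}$.

\item {\bf The dual path:} The vector $\v_{j,\lambda}$ is the Euclidean projection of $\lambda\bar\x_j$ onto the polyhedron $\{\v:\abs{\langle\w_k,\v\rangle}\le1,\ \forall k\in\cC_j\}$. It depends only on the points and patterns in the cluster of $\x_j$.

\item {\bf Success and failure:} A method \emph{succeeds at $j$} if every optimal solution of \eqref{eq:lasso} is non-zero and subspace preserving. It \emph{fails at $j$} if no optimal solution has both properties. The \emph{affinity graph} joins each $j$ to the support of its solution. A method \emph{clusters exactly} if it succeeds at every point and, for any choice of optimal solutions, the connected components of this graph are the $n$ clusters.
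\end{enumerate}
\end{dfn}

\section{Review of SSC with Missing Entries} \label{section:Review}

We work with the fully random model of \cite{SC}, which is also the model of \cite{TV,CJW}.

\begin{dfn}[Random model] \label{dfn:Random}
The $n$ subspaces are independent and uniformly distributed among the $d$-dimensional subspaces of $\Re^D$, where $2\le d<D$. From the unit sphere of each, $M+1$ points are drawn independently and uniformly, where $M=\rho d$ and $\rho\ge1$. Thus $N=n(M+1)$. Set
\begin{align*}
\alpha=\sqrt{\frac{\log\rho}{16d}},\qquad \beta=\sqrt{\frac{6\log N}{D}}.
\end{align*}
\end{dfn}

The result that we improve is the following. It is quoted for comparison only, and no proof below uses it.

\begin{thm}[PZF-SSC, probabilistic \cite{TV}] \label{thm:old}
In the random model, fix patterns with $m<D-d$, let $\rho$ exceed an absolute constant, and let $\epsilon>0$. If
\begin{align}
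\alpha>\sqrt{2\omega}+\beta\sqrt{1-\omega}+(1+\beta)\sqrt{\epsilon+\beta/3}, \label{eq:old}
\end{align}
then PZF-SSC succeeds at a given point for $\lambda$ in some non-empty interval, with probability at least $1-2/N^2-e^{-\sqrt\rho d}-e^{-D\epsilon/2}$.
\end{thm}

\noindent The term $\sqrt{2\omega}$ forces $\omega<\log(\rho)/(32d)$, however large $D$ is.

\section{SSC Theory for Incomplete Data} \label{section:Theory}

We treat arbitrary patterns in \S\ref{subsection:Arbitrary} and random patterns in \S\ref{subsection:Random}. In \S\ref{subsection:Comparison} we compare the two methods.

\subsection{Arbitrary Patterns} \label{subsection:Arbitrary}

The role of $\alpha$ will be played by
\begin{align*}
\alpha_*=\Big(1-(\rho\sqrt d)^{-1/(d-1)}\Big)^{1/2}.
\end{align*}
Up to absolute constants, $\alpha_*^2$ equals $\min\{1,\log(M)/d\}$.

\begin{thm}[ZF-SSC and PZF-SSC, fixed patterns] \label{thm:arbitrary}
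In the random model, fix the patterns and a point $j$. Let $0<q_1\le q_2$ be such that $\abs{\Omega_j\cap\Omega_k}$ is at least $q_1D$ for $k\in\cC_j$, and at most $q_2D$ for $k\in\cO_j$. Suppose that
\begin{align}
\alpha_*q_1\ge4\beta\sqrt{q_2}. \label{eq:overlap}
\end{align}
Then for either method, with probability at least $1-7/N^2-\exp(-\frac34\rho^{1/2}d^{1/4})$, we have $\zeta_j\ge\frac38\alpha_*q_1$ and the method succeeds at $j$ for all $\lambda$ with
\begin{align}
\frac1{\zeta_j}<\lambda\le\frac1{\zeta_j}+\frac1{8\beta\sqrt p}. \label{eq:interval}
\end{align}
\end{thm}

\noindent If $\omega<1/2$, every family of patterns admits $q_1=1-2\omega$ and $q_2=1-\omega$. Hence, in the setting of Theorem \ref{thm:old}, it is enough that
\begin{align}
(1-2\omega)\,\alpha_*\ge4\beta\sqrt{1-\omega}. \label{eq:new}
\end{align}
For $\omega\le1/4$, this is within a constant factor of the condition for complete data. When $\beta/\alpha_*\to0$, it allows $\omega\to1/2$. The value $1/2$ is optimal: if $\omega\ge1/2$, then $\Omega_j$ can be disjoint from all other patterns of its cluster, and both methods fail at $j$ for every $\lambda$.

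For $\log\rho\le d$, condition \eqref{eq:old} implies \eqref{eq:new}. Indeed, then $\alpha\le1/4$ and $\alpha_*^2\ge(1-1/e)\log(\rho)/d\ge9\alpha^2$, while \eqref{eq:old} gives $2\omega<1/16$ and $\alpha>\frac32\beta\sqrt{1-\omega}$. Our exponential term in the failure probability is larger than $e^{-\sqrt\rho d}$, but still decays faster than any power of $M$.

If the patterns are independent and uniformly random, the overlaps are hypergeometric with mean $p^2D$. Suppose that
\begin{align}
p\ge12\beta/\alpha_*. \label{eq:random-nonasymptotic}
\end{align}
Then $p^2D\ge864\log N$, so by Lemma \ref{lem:indicators} we may take $q_1=p^2/2$ and $q_2=2p^2$, except with probability $1/N^2$. These values satisfy \eqref{eq:overlap}. So when $\log M\le d$, an observed fraction of order $\sqrt{d\log N/(D\log M)}$ suffices. We now show that this order is correct and find the constant.

\subsection{Random Patterns} \label{subsection:Random}

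Exact clustering needs a lower bound on the support of the solutions, as well as an upper bound. The next statement gives both. It is a mutual coherence argument of a familiar kind (see, e.g., \cite{Tropp}), which needs no sparse representation of $\bar\x_j$.

\begin{thm}[ZF-SSC and PZF-SSC, deterministic] \label{thm:deterministic}
Fix $j$, $\lambda>0$ and $\delta\in(0,1)$. With $k,l$ ranging over $[N]\setminus\{j\}$, let $\nu=\min_k\norm{\w_k}^2$, $\gamma=\max_{k\ne l}\abs{\langle\w_k,\w_l\rangle}$ and $T=\{k:\lambda\abs{z_{jk}}>1-\delta\}$. Suppose that
\begin{align}
T\subset\cC_j\quad\text{and}\quad\gamma\,\abs{T}\,(\lambda\zeta_j+\delta)<\delta\nu. \label{eq:deterministic}
\end{align}
Then every optimal solution of \eqref{eq:lasso} is supported in $T$, and has $c_k\ne0$ whenever $\lambda\abs{z_{jk}}\ge1+\delta$.
\end{thm}

\begin{dfn}[Asymptotic model] \label{dfn:Asymptotic}
In the random model, let the $\Omega_j$ be uniformly random subsets of size $pD$, independent of each other and of the data. Let $d\to\infty$. The other parameters may depend on $d$, subject to $N,D\le d^K$ for a fixed $K$. Set
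\begin{align*}
\kappa=1+p^2\,\frac{D-d}{d},\qquad\sigma_0^2=\frac{p^2}{D},\qquad\sigma^2=\kappa\sigma_0^2,
\end{align*}
and define the \emph{critical observed fraction}
\begin{align}
p_*=\sqrt{\frac{d}{D-d}\Big(\frac{2\log N}{\log M}-1\Big)}. \label{eq:pstar}
\end{align}
\end{dfn}

\noindent We will see that $z_{jk}$ is nearly Gaussian, with variance $\sigma^2$ within a cluster and $\sigma_0^2$ across clusters. The best of the $M$ correlations of a point with its own cluster is thus about $\sigma\sqrt{2\log M}$. The worst of the roughly $N^2$ correlations across clusters is about $\sigma_0\sqrt{4\log N}$. These two numbers coincide at $p=p_*$.

\begin{thm}[Exact clustering above the threshold] \label{thm:above}
In the asymptotic model, fix $\epsilon\in(0,1)$ and $0<\theta\le\epsilon/(8K)$, and suppose that $p\ge(1+\epsilon)p_*$. Let
\begin{align*}
\Theta=\max\{2\log(N)/\kappa,\ \log(\rho\sqrt d)\},
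\end{align*}
and let $\Lambda$ be the set of $\lambda>0$ with
\begin{align}
(1+\theta)\,\Theta\le\frac1{2\lambda^2\sigma^2}\le(1-\theta)\log M. \label{eq:Lambda}
\end{align}
Then $\Lambda$ is an interval whose endpoints have ratio bounded away from $1$. With probability $1-O(N^{-\theta})$, both ZF-SSC and PZF-SSC cluster exactly for all $\lambda\in\Lambda$. Different points may use different values in $\Lambda$.
\end{thm}

\begin{thm}[Failure below the threshold] \label{thm:below}
In the asymptotic model, fix $\epsilon\in(0,1)$ and suppose that
\begin{align*}
p\le(1-\epsilon)p_*\quad\text{and}\quad\min\{p^2D,\,pN\}\ge d^\epsilon.
\end{align*}
Let $I=[\lambda_-,\lambda_+]$ be a deterministic interval with $\lambda_+/\lambda_-\le d^K$. Then for either method, with probability tending to $1$, there is a point at which the method fails for every $\lambda\in I$.
\end{thm}

\noindent Both methods always fail for $\lambda\le1$, and $K$ can be enlarged at will. So the choice $I=[1,d^K]$ excludes every rule that selects polynomially bounded parameters, even one that tunes each point separately and knows the clusters. Taking $I$ to be a single point excludes any prescribed $\lambda$, however large.

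The second hypothesis says that two points share many coordinates and that each coordinate is observed many times. If $p$ is a constant multiple of $p_*$ and $D\le N^2$, it holds for every $\epsilon<1/2$ and large $d$.

When $\log n=o(\log M)$, we have $p_*=(1+o(1))\sqrt{d/(D-d)}$. If also $d=o(D)$, the two theorems say that \emph{the methods work when two points typically share more than $d$ observed coordinates, and fail when they share fewer}. This threshold concerns the programs \eqref{eq:lasso}; we do not claim that it is an information-theoretic limit.

\subsection{A Comparison between PZF-SSC and ZF-SSC} \label{subsection:Comparison}

The two methods have the same threshold, so the projection does not increase the missing fraction at which a tuned method succeeds at all points. It does make tuning easier.

\begin{thm}[Separation of PZF-SSC from ZF-SSC] \label{thm:separation}
In the asymptotic model, let $\omega$ be bounded away from $0$ and $1$, and let $D/M^2\to\infty$. Let $\lambda$ be deterministic, with
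\begin{align*}
\lambda\beta\to\infty\quad\text{and}\quad\lambda\beta/\sqrt\rho\to0.
\end{align*}
Then at any given point, with probability tending to $1$, PZF-SSC succeeds and ZF-SSC fails.
\end{thm}

\noindent In this setting, Theorem \ref{thm:arbitrary} shows that both methods succeed for $1/\zeta_j<\lambda\le1/(8\beta)$. Thus ZF-SSC stops working at order $1/\beta$, while PZF-SSC continues to work for all $\lambda=o(\sqrt\rho/\beta)$. The proof makes quantitative an insight of \cite{TV}: after projection, the point being expressed is a complete point of the projected subspace. Its residual can therefore be made small by averaging over the cluster, which is impossible without the projection.

\section{Proofs} \label{section:Proofs}

We start with the properties of the dual path. Part (a) below is the usual certificate argument \cite{SC,WX}. The piecewise affine structure in (b) is classical \cite{Tib}, and the last inequality of (b) is implicit in \cite[Lemma 1]{TV}.

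\begin{lem} \label{lem:path}
Fix $j$ and either method. Write $\y=\bar\x_j$, $\v_\lambda=\v_{j,\lambda}$, and $\v'_\lambda$ for the derivative in $\lambda$.
\begin{enumerate}[(a)]
\item Every solution $\c$ of the reduced problem satisfies $\v_\lambda=\lambda(\y-\sum_kc_k\w_k)$. If $\lambda\le1/\zeta_j$, then $\v_\lambda=\lambda\y$ and the method fails at $j$. If $\lambda>1/\zeta_j$, it succeeds at $j$ when $\max_{k\in\cO_j}\abs{\langle\bar\x_k,\v_\lambda\rangle}<1$, and fails at $j$ when this maximum exceeds $1$.
\item The path is continuous and piecewise affine, $\norm{\v_\lambda}$ is non-decreasing, and $\norm{\v'_\lambda}\le\min\{\eta_j,\norm{\v_\lambda}/\lambda\}$. For $\lambda\ge1/\zeta_j$ we have $\langle\y,\v_\lambda\rangle\ge\eta_j^2/\zeta_j$.
\item Regard the path as fixed, and let $\bxi$ be a random vector with $\EE\langle\bxi,\v\rangle^2\le s^2\norm{\v}^2$ for all $\v$. Then
\begin{align*}
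\EE\max_{\lambda\in[\lambda_1,\lambda_2]}\langle\bxi,\v_\lambda\rangle^2\le s^2\norm{\v_{\lambda_2}}^2\Big(1+\sqrt{2\log\tfrac{\lambda_2}{\lambda_1}}\Big).
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
(a) A vector $\c$ solves a Lasso problem if and only if $\v=\lambda(\y-\sum_kc_k\w_k)$ satisfies, for all available $k$,
\begin{align}
\abs{\langle\w_k,\v\rangle}\le1,\quad\langle\w_k,\v\rangle=\sign(c_k)\ \text{ if }c_k\ne0. \label{eq:kkt}
\end{align}
By strict convexity of the loss, all solutions give the same $\v$. For the reduced problem, \eqref{eq:kkt} gives $\langle\lambda\y-\v,\u-\v\rangle\le0$ for every $\u$ in the polyhedron of Definition \ref{dfn:Objects}, so $\v=\v_\lambda$. For PZF-SSC this vector is supported in $\Omega_j$, so $\langle\w_k,\v_\lambda\rangle=\langle\bar\x_k,\v_\lambda\rangle$ for both methods.

A subspace preserving solution of \eqref{eq:lasso} also solves the reduced problem. If $\lambda\le1/\zeta_j$, then $\lambda\y$ lies in the polyhedron, and the only reduced solution is zero. If $\lambda>1/\zeta_j$, then zero violates \eqref{eq:kkt}. If the stated maximum is below $1$, a reduced solution satisfies \eqref{eq:kkt} for all $k\neq j$, and the strict inequalities force every solution to vanish on $\cO_j$. If it exceeds $1$, no reduced solution satisfies \eqref{eq:kkt}.

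(b) The values of $\lambda$ for which $\v_\lambda$ lies in the relative interior of a given face form an interval. On it, $\v_\lambda$ is the projection of $\lambda\y$ onto the affine hull of that face. So $\v_\lambda=\lambda\bQ\y+\u$, where $\bQ$ is an orthogonal projection and $\bQ\u=\boldsymbol 0$. Hence $\v'_\lambda=\bQ\y$, which gives the bounds on $\norm{\v'_\lambda}$, and
\begin{align}
\langle\y,\v'_\lambda\rangle=\norm{\v'_\lambda}^2,\qquad\frac{d}{d\lambda}\norm{\v_\lambda}^2=2\lambda\norm{\v'_\lambda}^2. \label{eq:energy}
\end{align}
The remaining claims follow, since $\v_{1/\zeta_j}=\y/\zeta_j$.

(c) The maximum is at most
\begin{align*}
\langle\bxi,\v_{\lambda_1}\rangle^2+2\int_{\lambda_1}^{\lambda_2}\abs{\langle\bxi,\v_\lambda\rangle}\,\abs{\langle\bxi,\v'_\lambda\rangle}\,d\lambda.
\end{align*}
The integrand has expectation at most $s^2\norm{\v_{\lambda_2}}\norm{\v'_\lambda}$. By Cauchy--Schwarz and \eqref{eq:energy},
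\begin{align*}
\Big(\int_{\lambda_1}^{\lambda_2}\norm{\v'_\lambda}\,d\lambda\Big)^2
&\le\log\frac{\lambda_2}{\lambda_1}\int_{\lambda_1}^{\lambda_2}\lambda\norm{\v'_\lambda}^2d\lambda\\
&\le\frac12\norm{\v_{\lambda_2}}^2\log\frac{\lambda_2}{\lambda_1}. \qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:arbitrary}}

We use Lemma \ref{lem:sphere} throughout, noting that $e^{-D\beta^2/2}=N^{-3}$. Since $q_1\le q_2$ and $\alpha_*\le1$, condition \eqref{eq:overlap} gives
\begin{align}
\beta\le\tfrac14\alpha_*\sqrt{q_1}\le\tfrac14\min\{\sqrt{q_2},\sqrt p\}. \label{eq:beta-small}
\end{align}

We first bound $\zeta_j$ from below. Let $k\in\cC_j$ maximize $\abs{\langle\x_k,\x_j\rangle}$, and write $\x_k=t\x_j+\sqrt{1-t^2}\,\u$ with $\u$ a unit vector orthogonal to $\x_j$. The $M$ inner products $\langle\x_l,\x_j\rangle$, $l\in\cC_j$, are independent, and each is distributed as a coordinate of a uniform point of $\mathbb S^{d-1}$. By Lemma \ref{lem:sphere}(c),
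\begin{align*}
\PP[\abs t<\alpha_*]&\le\exp\Big(-M\sqrt{2/(\pi d)}\,(\rho\sqrt d)^{-1/2}\Big)\\
&\le\exp\big(-\tfrac34\rho^{1/2}d^{1/4}\big).
\end{align*}
Condition on the Gram matrix of the cluster, which determines $k$ and $t$. By rotational invariance, $\x_j$ is still uniform on $\mathbb S^{D-1}$, and given $\x_j$ the vector $\u$ is uniform on the unit sphere of $\x_j^\perp$. Let $h=\norm{\bP_{jk}\x_j}$. Except with probability $N^{-3}$, we have $h\ge\sqrt{q_1}-\beta\ge\frac34\sqrt{q_1}$. Except with probability $e^{-(D-1)\beta^2/2}\le N^{-2}$, we have $\sign(t)\langle\u,\bP_{jk}\x_j\rangle\ge-\beta h$. On these events, by \eqref{eq:beta-small},
\begin{align*}
\zeta_j\ge\sign(t)\,z_{jk}\ge h(\alpha_*h-\beta)\ge\tfrac38\alpha_*q_1.
\end{align*}

Next consider the other clusters. Except with probability $N^{-3}+N^{-2}$, we have $\eta_j\le\frac54\sqrt p$ and $\norm{\bP_{jk}\x_j}\le\frac54\sqrt{q_2}$ for all $k\in\cO_j$. Condition on the cluster of $\x_j$. Each $\x_k$ with $k\in\cO_j$ is then uniform on $\mathbb S^{D-1}$. So, except with probability $2N^{-2}$,
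\begin{align*}
\abs{z_{jk}}\le\tfrac54\beta\sqrt{q_2}\le\tfrac5{16}\alpha_*q_1\le\tfrac56\zeta_j,\quad\forall k\in\cO_j.
\end{align*}
Let $Z_k$ be the average of $\abs{\langle\x_k,\bP_k\v'_\lambda\rangle}/\eta_j$ over the interval \eqref{eq:interval}. Since $\norm{\v'_\lambda}\le\eta_j$, Jensen's inequality gives $\EE e^{sZ_k}\le2e^{s^2/(2D)}$ for $s>0$. Hence $Z_k\le\beta$ for all $k\in\cO_j$, except with probability $2N^{-2}$. Integrating from $\v_{1/\zeta_j}=\bar\x_j/\zeta_j$, we get for all $\lambda$ in \eqref{eq:interval} and all $k\in\cO_j$
\begin{align*}
\abs{\langle\bar\x_k,\v_\lambda\rangle}\le\frac{\abs{z_{jk}}}{\zeta_j}+\frac{\eta_jZ_k}{8\beta\sqrt p}\le\frac56+\frac5{32}<1.
\end{align*}
Lemma \ref{lem:path}(a) now gives success. The polynomial failure probabilities sum to $6N^{-2}+2N^{-3}\le7N^{-2}$.

\subsection{Proof of Theorem \ref{thm:deterministic}}

Let $\c$ be optimal among the vectors supported in $T$, and let $\v=\lambda(\bar\x_j-\sum_lc_l\w_l)$. Then \eqref{eq:kkt} holds on $T$, and \eqref{eq:deterministic} gives $\gamma\abs T<\nu$. If $\c\ne\boldsymbol 0$ and $\abs{c_k}=\norm{\c}_\infty$, then
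\begin{align*}
0<\sign(c_k)\langle\w_k,\v\rangle/\lambda\le\zeta_j-(\nu-\gamma\abs T)\norm{\c}_\infty.
\end{align*}
In all cases, therefore,
\begin{align*}
\lambda\gamma\norm{\c}_1\le\frac{\lambda\gamma\abs T\zeta_j}{\nu-\gamma\abs T}<\delta.
\end{align*}
It follows that
\begin{align}
\abs{\langle\w_k,\v\rangle-\lambda z_{jk}}<\delta\quad\text{whenever }c_k=0. \label{eq:close}
\end{align}
For $k\notin T$ this gives $\abs{\langle\w_k,\v\rangle}<1$. So $\c$ solves \eqref{eq:lasso}, and every solution vanishes outside $T$. In particular, \eqref{eq:close} holds for every solution. If $\lambda\abs{z_{jk}}\ge1+\delta$, then $c_k=0$ would give $\abs{\langle\w_k,\v\rangle}>1$, contradicting \eqref{eq:kkt}.

\subsection{Estimates in the Asymptotic Model}

From now on $q=p^2$ and $\ell=\log d$. Note that $\log M$ and $\log N$ lie in $[\ell,K\ell]$. Constants $C,c_0>0$ may depend on the fixed parameters and change from line to line. We write $A\sim B$ if $A=(1+o(1))B$, where the $o(1)$ has a deterministic bound that is uniform over all indices. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-a})$ for every fixed $a$. We freely intersect polynomially many such events.

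Give each subspace a uniformly random orthonormal basis, and let $\bU_k\in\Re^{D\times d}$ be the basis of the subspace of $\x_k$. We may write $\x_k=\bU_k\hat\g_k$, where the $\g_k$ are independent standard Gaussian vectors of $\Re^d$. Define
\begin{align*}
\b_{jk}=\bU_k^\top\bP_{jk}\x_j,\qquad G_{jk}=\langle\g_k,\hat\b_{jk}\rangle,
\end{align*}
so that $z_{jk}=G_{jk}\norm{\b_{jk}}/\norm{\g_k}$. The vector $\b_{jk}$ depends only on the bases, the patterns and $\g_j$. Hence, for fixed $j$, the variables $G_{jk}$ with $k\ne j$ are independent standard normal.

\begin{lem} \label{lem:estimates}
Suppose that $qD\ge d^\epsilon$ for a fixed $\epsilon>0$. Then w.o.p.\ the following hold for all distinct $j,k,l$.
\begin{enumerate}[(a)]
\item $\norm{\g_j}^2\sim d$, $\eta_j^2\sim p$, $\norm{\bP_{jk}\x_j}^2\sim q$ and $\norm{\x_j}_\infty\le\ell/\sqrt D$.
\item $\norm{\b_{jk}}^2\sim d\sigma^2$ for $k\in\cC_j$, and $\norm{\b_{jk}}^2\sim d\sigma_0^2$ for $k\in\cO_j$. Thus $z_{jk}\sim\sigma G_{jk}$ and $z_{jk}\sim\sigma_0G_{jk}$, respectively.
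\item Both $\abs{z_{kl}}$ and $\abs{\langle\bP_j\bar\x_k,\bP_j\bar\x_l\rangle}$ are at most $C\ell\sqrt{q(q+d/D)/d}$.
\item $\abs{\langle\hat\b_{jk},\hat\b_{lk}\rangle}\le C\ell\,(q+d/D)/(\sqrt d\,\norm{\b_{jk}})$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{lem:indicators}, w.o.p.\ $\abs{\Omega_j\cap\Omega_k}\sim qD$. Condition on such patterns. Part (a) follows from concentration of the $\chi^2$ distribution and from Lemma \ref{lem:sphere}(a,b) with deviation $\ell/\sqrt D$.

For $k\in\cO_j$, the basis $\bU_k$ is independent of $\x_j$. So Lemma \ref{lem:sphere}(b) gives $\norm{\b_{jk}}^2\sim qd/D=d\sigma_0^2$. For $k\in\cC_j$, let $h=\norm{\bP_{jk}\x_j}^2$. Then $\bP_{jk}\x_j$ is the sum of $h\x_j$ and a vector of $\x_j^\perp$ with squared norm $h-h^2$. Given $\x_j$, its subspace is spanned by $\x_j$ and a uniform $(d-1)$-dimensional subspace of $\x_j^\perp$. Hence w.o.p.
\begin{align*}
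\norm{\b_{jk}}^2\sim h^2+(h-h^2)\frac dD=\frac{hd}D\Big(1+h\frac{D-d}d\Big)\sim d\sigma^2.
\end{align*}
This proves (b).

Next, take a $\frac12$-net of $\mathbb S^{d-1}$ with at most $5^d$ points. For $\u$ in the net, $\norm{\bP_{jk}\bU_j\u}\le\sqrt{2q}+3\sqrt{d/D}$, except with probability $e^{-9d/2}$. Hence w.o.p.
\begin{align}
\norm{\bP_{jk}\bU_j}^2\le C(q+d/D),\quad\forall j\ne k. \label{eq:operator}
\end{align}
We have
\begin{align*}
z_{kl}&=\langle\hat\g_k,\bU_k^\top\bP_{kl}\,\bP_{kl}\x_l\rangle,\\
\langle\bP_j\bar\x_k,\bP_j\bar\x_l\rangle&=\langle\hat\g_k,\bU_k^\top\bP_{kl}\,\bP_j\bP_{kl}\x_l\rangle,\\
\langle\b_{jk},\hat\b_{lk}\rangle&=\langle\hat\g_j,\bU_j^\top\bP_{jk}\,\bP_{jk}\bU_k\hat\b_{lk}\rangle.
\end{align*}
On each right-hand side, the first argument is uniform on $\mathbb S^{d-1}$ and independent of the second. So w.o.p.\ the inner product is at most $\ell/\sqrt d$ times the norm of the second argument, in absolute value. Now (c) and (d) follow from (a) and \eqref{eq:operator}.
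\end{proof}

The next lemma is a second moment bound of Chung--Erd\H{o}s type. It is used both for connectivity and for the converse.

\begin{lem} \label{lem:union}
Let $\g$ be a standard Gaussian vector, and let $\u_1,\dots,\u_s$ be unit vectors with $\abs{\langle\u_i,\u_l\rangle}\le\mu$ for $i\ne l$. Suppose that $\tau\to\infty$ and $\mu\tau^2\to0$. If events $E_i\subset\{\langle\g,\u_i\rangle>\tau\}$ satisfy $\PP[E_i]\ge a\Psi(\tau)$, then
\begin{align*}
\PP\Big[\bigcup_iE_i\Big]\ge\frac{a^2s\Psi(\tau)}{1+(1+o(1))s\Psi(\tau)},
\end{align*}
where the $o(1)$ depends only on $\mu$ and $\tau$.
\end{lem}

\begin{proof}
For $i\ne l$, write $\langle\g,\u_l\rangle=r\langle\g,\u_i\rangle+\sqrt{1-r^2}\,G$, where $\abs r\le\mu$ and $G$ is standard normal and independent of $\langle\g,\u_i\rangle$. On $E_i\cap E_l$, either $\langle\g,\u_i\rangle>2\tau$ or $G>(1-2\mu)\tau$. Since $\Psi(\tau)\sim e^{-\tau^2/2}/(\tau\sqrt{2\pi})$,
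\begin{align*}
\PP[E_i\cap E_l]\le\Psi(2\tau)+\Psi(\tau)\Psi((1-2\mu)\tau)\sim\Psi(\tau)^2.
\end{align*}
Apply $\PP[Z>0]\ge(\EE Z)^2/\EE Z^2$ to the number $Z$ of events that occur.
\end{proof}

Finally, we show that a long dual vector is infeasible for the other clusters.

\begin{lem} \label{lem:long}
Suppose that $pN\ge d^\epsilon$ for a fixed $\epsilon>0$, and set
\begin{align}
R^2=\frac{64D}{\epsilon p\ell}. \label{eq:R}
\end{align}
Let $\cB$ index a fixed union of clusters, with $\abs\cB\ge N/2$. Let $\v$ be independent of the bases, points and patterns of these clusters. Then w.o.p.\ $\max_{k\in\cB}\abs{\langle\bar\x_k,\v\rangle}\ge2\norm{\v}/R$.
\end{lem}

\begin{proof}
We may assume that $\v$ is fixed and $\norm\v=R$. The variable $\norm{\bP_k\v}^2/R^2$ lies in $[0,1]$ and has mean $p$, so it is at least $p/2$ with probability at least $p/2$. W.o.p.\ this happens for at least $pN/8$ indices $k\in\cB$. By Lemma \ref{lem:sphere}(b), w.o.p.\ all of these satisfy
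\begin{align*}
\norm{\bU_k^\top\bP_k\v}^2\ge\frac{d}{2D}\cdot\frac{pR^2}{2}=\frac{16d}{\epsilon\ell}.
\end{align*}
Given the bases and patterns, the events $\langle\g_k,\bU_k^\top\bP_k\v\rangle\ge4\sqrt d$ for these $k$ are independent. Each has probability at least $\Psi(\sqrt{\epsilon\ell})=d^{-\epsilon/2-o(1)}$, so w.o.p.\ one of them occurs. Since w.o.p.\ all $\norm{\g_k}\le2\sqrt d$, we get $\langle\bar\x_k,\v\rangle\ge2$ for that $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}

The value of $\kappa$ at $p=p_*$ is $\kappa_*=2\log N/\log M\in[2,2K]$. The hypothesis gives $\kappa-1\ge(1+2\epsilon)(\kappa_*-1)$, hence $\kappa\ge(1+\epsilon)\kappa_*$. Also $\log(\rho\sqrt d)\le(1-\frac1{2K})\log M$. Therefore $\Theta\le(1-4\theta)\log M$, which proves the claim about the endpoints of $\Lambda$. We will use that $q\ge p_*^2\ge d/D$, so that Lemma \ref{lem:estimates} applies, and that
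\begin{align}
\sigma^2=q^2/d+q(1-q)/D\ge q^2/d. \label{eq:sigma}
\end{align}

\emph{Step 1: the supports.} Fix $\delta\in(0,1)$ such that
\begin{align*}
(1-\delta)^2(1+\theta)&>1+\theta/2,\\
(1+\delta)^2(1-\theta)&<1-\theta/2.
\end{align*}
Work on the event of Lemma \ref{lem:estimates}. Suppose that $\lambda\abs{z_{jk}}>1-\delta$ for some $\lambda\in\Lambda$. By \eqref{eq:Lambda} and Lemma \ref{lem:estimates}(b),
\begin{align*}
G_{jk}^2&>(2+\theta)\kappa\Theta\ge(4+2\theta)\log N&&\text{if }k\in\cO_j,\\
G_{jk}^2&>(2+\theta)\Theta\ge(2+\theta)\log(\rho\sqrt d)&&\text{if }k\in\cC_j.
\end{align*}
Recall that $2\Psi(t)\le e^{-t^2/2}$ for $t\ge0$. Except with probability $N^{-\theta}$, no pair satisfies the first inequality. For each $j$, the number of $k\in\cC_j$ satisfying the second is binomial, with mean at most
\begin{align*}
M(\rho\sqrt d)^{-1-\theta/2}\le d^{1/2-\theta/4}.
\end{align*}
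So with probability $1-O(N^{-\theta})$, for all $j$ and all $\lambda\in\Lambda$, the set $T$ of Theorem \ref{thm:deterministic} satisfies $T\subset\cC_j$ and $\abs T\le2d^{1/2-\theta/4}$.

For both methods, Lemma \ref{lem:estimates}(a,c) gives $\nu\ge q/2$ and $\gamma,\zeta_j\le C\ell q/\sqrt d$. Since $\lambda\le1/\sigma$, \eqref{eq:sigma} gives $\lambda\zeta_j\le C\ell$. Hence, for large $d$,
\begin{align*}
\gamma\abs T(\lambda\zeta_j+\delta)\le C\ell^2qd^{-\theta/4}<\delta\nu.
\end{align*}
By Theorem \ref{thm:deterministic}, all solutions are subspace preserving. Set $\tau^2=(2-\theta)\log M$. If $k\in\cC_j$ and $G_{jk}>\tau$, then $\lambda z_{jk}\ge1+\delta$ for all $\lambda\in\Lambda$, so $k$ is in the support of every solution for $j$. As $M\Psi(\tau)=M^{\theta/2-o(1)}$, w.o.p.\ every $j$ has such a $k$. Thus both methods succeed at every point.

\emph{Step 2: connectivity.} It remains to show that w.o.p.\ the edges $\{j,k\}$ with $G_{jk}>\tau$ connect any two given points $j_1,j_2$ of a cluster. Let $r_0=\lceil3/\theta\rceil$. Split the other points of the cluster into fixed groups $B_1,\dots,B_{r_0+1}$, each of size at least $M/(2r_0+2)$. Let $A_0=\{j_1\}$ and
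\begin{align*}
A_r=\{k\in B_r:G_{jk}>\tau\text{ for some }j\in A_{r-1}\}.
\end{align*}
Condition on the bases, the patterns, $\g_{j_1}$, and the $\g_k$ with $k\in B_1\cup\dots\cup B_{r-1}$. This determines $A_{r-1}$ and the vectors $\b_{jk}$ with $j\in A_{r-1}$ and $k\in B_r$. By Lemma \ref{lem:estimates}(b,d) and \eqref{eq:sigma}, w.o.p.\ these vectors satisfy $\abs{\langle\hat\b_{jk},\hat\b_{lk}\rangle}\le C\ell/\sqrt d$ for $j\ne l$. The events $\{k\in A_r\}$ are conditionally independent. By Lemma \ref{lem:union}, each has conditional probability at least
\begin{align}
\frac{\abs{A_{r-1}}\Psi(\tau)}{1+(1+o(1))\abs{A_{r-1}}\Psi(\tau)}. \label{eq:growth}
\end{align}
This is at least $\frac13\min\{\abs{A_{r-1}}\Psi(\tau),1\}$. By Lemma \ref{lem:indicators}, w.o.p.
\begin{align*}
\abs{A_r}\ge\min\{\abs{A_{r-1}}M^{\theta/3},\,c_0M\}
\end{align*}
for some fixed $c_0\in(0,1)$. Hence $\abs{A_{r_0}}\ge c_0M$, and \eqref{eq:growth} is $1-o(1)$ for $r=r_0+1$. So w.o.p.\ more than half of $B_{r_0+1}$ is connected to $j_1$. The same argument applies to $j_2$ with the same groups, so some point is connected to both. A union bound over the pairs $j_1,j_2$ completes the proof.

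\subsection{Proof of Theorem \ref{thm:below}}

Now $\kappa-1\le(1-\epsilon)(\kappa_*-1)$ with $\kappa_*\in[2,2K]$. Therefore
\begin{align}
\kappa\log M\le(2-\epsilon)\log N,\qquad qD\le(2K+1)d. \label{eq:below}
\end{align}
Let $\cA$ index the first $\lfloor n/2\rfloor$ clusters and $\cB$ the others, so that $\abs\cA\ge N/3$ and $\abs\cB\ge N/2$. The dual paths of the points of $\cA$ are independent of everything in the clusters of $\cB$. Let $R$ be as in \eqref{eq:R}.

\emph{Step 1: long dual vectors.} Take a grid of $I$ that contains $\lambda_+$ and has spacing at most $1/(2R)$ in $\log\lambda$. It can be chosen of polynomial size. So w.o.p.\ the conclusion of Lemma \ref{lem:long} holds for $\v_{j,\lambda'}$, for all $j\in\cA$ and all grid points $\lambda'$. Suppose that $\lambda\in I$ and $\norm{\v_{j,\lambda}}\ge R$, and let $\lambda'\ge\lambda$ be the next grid point. By Lemma \ref{lem:path}(b), $\norm{\v_{j,\lambda'}}\ge R$ and $\norm{\v_{j,\lambda'}-\v_{j,\lambda}}\le\norm{\v_{j,\lambda'}}/(2R)$. Since $\norm{\bar\x_k}\le1$, we get $\max_{k\in\cB}\abs{\langle\bar\x_k,\v_{j,\lambda}\rangle}\ge3/2$. So the method fails at $j$ for this $\lambda$.

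It also fails for $\lambda\le1/\zeta_j$. What remains is the closed, possibly empty, interval
\begin{align*}
I_j=\{\lambda\in I:\lambda\ge1/\zeta_j,\ \norm{\v_{j,\lambda}}\le R\}.
\end{align*}
We will find $j\in\cA$ and $k\in\cB$ such that $\langle\bar\x_k,\v_{j,\lambda}\rangle>1$ on all of $I_j$. Maxima over an empty set are taken to be zero.

\emph{Step 2: most pairs are regular.} Fix $\delta\in(0,1)$ so small that
\begin{align}
(1-\delta)\sqrt{\frac{4-\epsilon}{(1+\delta)(4-2\epsilon)}}-\delta>1. \label{eq:delta}
\end{align}
Let $\cF$ be generated by the bases, the patterns, and the $\g_j$ with $j\in\cA$. For $j\in\cA$ and $k\in\cB$, set
\begin{align*}
\f_\lambda=\bU_k^\top\bP_k\v_{j,\lambda},\qquad\g_{jk}^\perp=\g_k-G_{jk}\hat\b_{jk},
\end{align*}
and let $F_{jk}$ be the event $\max_{\lambda\in I_j}\abs{\langle\g_{jk}^\perp,\f_\lambda\rangle}\le\delta\sqrt d$. Call the pair $(j,k)$ \emph{regular} if
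\begin{enumerate}[(i)]
\item $\zeta_j^2\le2(1+\delta)\sigma^2\log M$;
\item $\langle\b_{jk},\f_\lambda\rangle\ge(1-\delta)\norm{\b_{jk}}^2/\zeta_j$ for all $\lambda\in I_j$;
\item $\PP[F_{jk}\mid\cF]\ge1/2$.
\end{enumerate}
Regularity is determined by $\cF$. We claim that each pair is regular with probability $1-o(1)$.

On the event of Lemma \ref{lem:estimates}, (i) can fail only if $G_{jl}^2>(2+\delta)\log M$ for some $l\in\cC_j$. This has probability at most $M^{-\delta/2}$.

For (ii) and (iii), condition on the points and patterns of $\cA$, which fixes the path and $I_j$. Write $\y=\bar\x_j$. We may assume (i), $\eta_j^2\sim p$ and $\norm{\y}_\infty\le\ell/\sqrt D$. Let
\begin{align*}
\bxi=\bP_k\bU_k\bU_k^\top\bP_k\y-\frac{pd}D\,\y,
\end{align*}
so that
\begin{align}
\langle\b_{jk},\f_\lambda\rangle=\frac{pd}D\langle\y,\v_{j,\lambda}\rangle+\langle\bxi,\v_{j,\lambda}\rangle. \label{eq:split}
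\end{align}
For a fixed $\v$, the variable $\langle\bxi,\v\rangle$ has mean zero. Conditioning on $\Omega_k$ and using Lemma \ref{lem:sphere}(d) gives
\begin{align*}
\EE\langle\bxi,\v\rangle^2\le\frac{2d}{D^2}\EE\big[\norm{\bP_k\y}^2\norm{\bP_k\v}^2\big]+\frac{d^2}{D^2}\Var\langle\bP_k\y,\v\rangle.
\end{align*}
Two distinct coordinates both lie in $\Omega_k$ with probability at most $p^2$. So the expectation on the right is at most $(p^2\eta_j^2+p\norm\y_\infty^2)\norm\v^2$. By Lemma \ref{lem:indicators}, the variance is at most $2p\norm\y_\infty^2\norm\v^2$. Hence
\begin{align*}
\EE\langle\bxi,\v\rangle^2\le C\frac{d^2}{D^2}\Big(\frac qd+\frac{\ell^2}D\Big)p\norm\v^2.
\end{align*}
On $I_j$ we have $p\norm{\v_{j,\lambda}}^2\le CD/\ell$, and $\log(\lambda_+/\lambda_-)\le K\ell$. Lemma \ref{lem:path}(c) therefore gives
\begin{align}
\EE\max_{\lambda\in I_j}\langle\bxi,\v_{j,\lambda}\rangle^2\le C\frac{d^2}{D^2}\Big(\frac{qD}d+\ell^2\Big). \label{eq:fluctuation}
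\end{align}
By Lemma \ref{lem:path}(b), the first term on the right of \eqref{eq:split} is at least $L=pd\eta_j^2/(D\zeta_j)$ on $I_j$. By (i) and \eqref{eq:below}, $\zeta_j^2\le Cq\ell/D$, so $L^2\ge c_0(d/D)^2qD/\ell$. The ratio of \eqref{eq:fluctuation} to $L^2$ is thus at most
\begin{align*}
C\big(\ell/d+\ell^3/(qD)\big)\to0.
\end{align*}
Moreover, w.o.p.\ $L\sim\norm{\b_{jk}}^2/\zeta_j$ by Lemma \ref{lem:estimates}(b). So Markov's inequality gives (ii) with probability $1-o(1)$.

For (iii), take instead $\bxi=\bP_k\bU_k\g_{jk}^\perp/\sqrt d$. Given $\cF$, the vector $\g_{jk}^\perp$ is centered with covariance at most $\bI$. Hence
\begin{align*}
\EE\langle\bxi,\v\rangle^2\le\EE\norm{\bU_k^\top\bP_k\v}^2/d=p\norm\v^2/D.
\end{align*}
Lemma \ref{lem:path}(c) gives
\begin{align*}
\EE\max_{\lambda\in I_j}\langle\g_{jk}^\perp,\f_\lambda\rangle^2/d\le\frac C\ell\big(1+\sqrt{2K\ell}\big)\to0.
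\end{align*}
So $\PP[F_{jk}]\to1$, and Markov's inequality gives (iii) with probability $1-o(1)$. This proves the claim.

\emph{Step 3: one point blocks a whole path.} By the claim and Markov's inequality, with probability $1-o(1)$ at least three quarters of the pairs in $\cA\times\cB$ are regular. Then at least $N/4$ indices $k\in\cB$ each belong to at least $N/6$ regular pairs. Also, by Lemma \ref{lem:estimates}(b,d) and \eqref{eq:below}, w.o.p.
\begin{align*}
\abs{\langle\hat\b_{jk},\hat\b_{lk}\rangle}\le C\ell/\sqrt{qD}\le C\ell d^{-\epsilon/2}
\end{align*}
for all distinct $j,l\in\cA$ and all $k\in\cB$. These events are determined by $\cF$. Condition on $\cF$ and assume that they hold.

Let $\tau^2=(4-\epsilon)\log N$, so that $\Psi(\tau)=N^{-2+\epsilon/2-o(1)}$. For a regular pair, let $E_{jk}=\{G_{jk}>\tau\}\cap F_{jk}$. Since $G_{jk}$ and $\g_{jk}^\perp$ are conditionally independent, (iii) gives $\PP[E_{jk}\mid\cF]\ge\Psi(\tau)/2$. By Lemma \ref{lem:union}, for each of the indices $k$ above, the union of the $E_{jk}$ over $j$ has conditional probability at least $c_0N\Psi(\tau)$. These unions depend on different vectors $\g_k$, so they are conditionally independent. As $N^2\Psi(\tau)\to\infty$, some $E_{jk}$ occurs with probability $1-o(1)$.

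For that pair and every $\lambda\in I_j$, property (ii) gives
\begin{align*}
\norm{\g_k}\langle\bar\x_k,\v_{j,\lambda}\rangle&=G_{jk}\langle\hat\b_{jk},\f_\lambda\rangle+\langle\g_{jk}^\perp,\f_\lambda\rangle\\
&\ge(1-\delta)\tau\norm{\b_{jk}}/\zeta_j-\delta\sqrt d.
\end{align*}
W.o.p.\ $\norm{\g_k}\sim\sqrt d$ and $\norm{\b_{jk}}\sim\sigma_0\sqrt d$ for all pairs. By (i) and \eqref{eq:below},
\begin{align*}
\frac{\tau^2\sigma_0^2}{\zeta_j^2}\ge\frac{4-\epsilon}{(1+\delta)(4-2\epsilon)}.
\end{align*}
So \eqref{eq:delta} gives $\langle\bar\x_k,\v_{j,\lambda}\rangle>1$ on all of $I_j$, for large $d$. By Lemma \ref{lem:path}(a) and Step 1, the method fails at $j$ for every $\lambda\in I$.

\subsection{Proof of Theorem \ref{thm:separation}}

Write $\y=\bar\x_j$ and $\v=\v_{j,\lambda}$. Since $\log N=o(M)$ and $D/M^2\to\infty$, we have $\beta\sqrt M\to0$. As $\alpha_*\ge c_0/\sqrt d$, also $\beta/\alpha_*\to0$. So \eqref{eq:random-nonasymptotic} holds, and Theorem \ref{thm:arbitrary} gives $\zeta_j\ge c_0\alpha_*$ with probability tending to $1$. In that case $\lambda>1/\zeta_j$ for large $d$.

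\emph{PZF-SSC succeeds.} For $k\in\cC_j$, let $c_k=\frac d{pM}\langle\x_k,\x_j\rangle$. Since $\EE\langle\x_k,\x_j\rangle^2=1/d$, we have $\EE\norm\c_1\le\sqrt d/p$. Given the subspace, $\x_j$ and $\Omega_j$, the vectors $Mc_k\bP_j\bP_k\x_k$ are independent. Each has mean $\y$ and expected squared norm at most $d/p^2$. Hence
\begin{align*}
\EE\Big\lVert\y-\sum_{k\in\cC_j}c_k\w_k\Big\rVert^2\le\frac1{p^2\rho}.
\end{align*}
By Lemma \ref{lem:path}(a), the optimal value of the reduced problem is at least $\norm\v^2/(2\lambda)$. Comparing it with the value at $\c$ gives
\begin{align*}
\beta^2\,\EE\norm\v^2\le\frac2p\cdot\frac{\lambda\beta}{\sqrt\rho}\cdot\beta\sqrt M+\frac{(\lambda\beta)^2}{p^2\rho}\to0.
\end{align*}
By Lemma \ref{lem:sphere}(a), $\max_{k\in\cO_j}\abs{\langle\bar\x_k,\v\rangle}\le\beta\norm\v$, except with probability $2/N^2$. So this maximum is below $1$ with probability tending to $1$, and Lemma \ref{lem:path}(a) gives success.

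\emph{ZF-SSC fails.} Let $\bX$ be the matrix of the $M+1$ complete points in the cluster of $\x_j$, and let $\bH$ be the Gram matrix of their zero-filled versions. Then
\begin{align*}
\EE[\bH\mid\bX]=p^2\bX^\top\bX+p\omega\bI\succeq p\omega\bI.
\end{align*}
By Lemma \ref{lem:indicators}, the $(k,l)$ entry of $\bH$ has conditional variance at most $2\sum_{i=1}^D\x_k(i)^2\x_l(i)^2$. The expectation of this bound is at most $2\EE\norm{\x_k}_4^4\le6/D$. Thus
\begin{align*}
\EE\norm{\bH-\EE[\bH\mid\bX]}_F^2\le6(M+1)^2/D\to0,
\end{align*}
and $\bH\succeq\frac12p\omega\bI$ with probability tending to $1$. The residual $\v/\lambda$ is a linear combination of the zero-filled points in which $\y$ has coefficient $1$. Hence $\norm\v^2\ge\lambda^2p\omega/2$.

Apply Lemma \ref{lem:long} with $\cB=\cO_j$ and $\epsilon=1/2$. Here $R\le C/\beta$, so $\lambda\beta\to\infty$ gives $\norm\v\ge R$ for large $d$. Therefore $\max_{k\in\cO_j}\abs{\langle\bar\x_k,\v\rangle}\ge2$ with probability tending to $1$, and Lemma \ref{lem:path}(a) gives failure.

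\section{Conclusions}

Under the fully random model, the tolerance of ZF-SSC and PZF-SSC to missing entries is governed by the overlaps between observation patterns. The missing fraction can approach $1/2$ for arbitrary patterns. For random patterns both methods cluster exactly down to the observed fraction \eqref{eq:pstar}, and the projection enlarges the range of usable parameters. Three questions remain open here: the full set of $\lambda$ that give exact clustering, a converse holding simultaneously for all $\lambda\in(0,\infty)$, and the threshold for deterministic subspaces.

\appendix

The facts below are standard. We include the short arguments or a reference.

\begin{lem} \label{lem:sphere}
Let $\x$ be uniform on $\mathbb S^{D-1}$, $D\ge2$, and let $s>0$.
\begin{enumerate}[(a)]
\item For $\norm\u\le1$, we have $\EE e^{t\langle\x,\u\rangle}\le e^{t^2/(2D)}$ for all real $t$. Hence $\PP[\langle\x,\u\rangle>s]\le e^{-Ds^2/2}$.
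\item For an orthogonal projection $\bQ$ of rank $r$, each of the events $\norm{\bQ\x}>\sqrt{r/D}+s$ and $\norm{\bQ\x}<\sqrt{r/D}-s$ has probability at most $e^{-Ds^2/2}$. The same holds if $\x$ is a fixed unit vector and $\bQ$ is uniformly random of rank $r$.
\item For $s<1$, $\PP[\abs{\x(1)}\ge s]\ge\sqrt{2/(\pi D)}\,(1-s^2)^{(D-1)/2}$.
\item If $\bQ$ is a uniformly random orthogonal projection of rank $d$, then $\langle\bQ\u,\v\rangle$ has mean $\frac dD\langle\u,\v\rangle$ and variance at most $2d\norm\u^2\norm\v^2/D^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The odd moments of $\langle\x,\u\rangle$ vanish, and its even moments are at most those of $\mathcal N(0,1/D)$.

(b) By \cite[Lemma 2.2]{DG}, the probability that $\norm{\bQ\x}^2$ lies beyond $tr/D$, on the side away from $r/D$, is at most $\exp(\frac r2(1-t+\log t))$. For $t=(1+u)^2$ with $u>-1$, we have $1-t+\log t\le-u^2$. Take $u=\pm s\sqrt{D/r}$. The last sentence of (b) follows from rotational invariance.

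(c) Let $V_D$ be the volume of the unit ball. The sphere has area $DV_D$. Each of the two caps has area at least that of its base, $V_{D-1}(1-s^2)^{(D-1)/2}$. Log-convexity of the Gamma function gives $V_{D-1}/V_D\ge\sqrt{D/(2\pi)}$.

(d) For a unit vector $\u$, the variable $\norm{\bQ\u}^2$ has the $\mathrm{Beta}(\frac d2,\frac{D-d}2)$ law, with mean $d/D$ and variance at most $2d/D^2$. For unit $\u,\v$, apply the triangle inequality for standard deviations to $4\langle\bQ\u,\v\rangle=\norm{\bQ(\u+\v)}^2-\norm{\bQ(\u-\v)}^2$.
\end{proof}

\begin{lem} \label{lem:indicators}
Let $Z$ be hypergeometric or a sum of independent indicators, with mean $\mu$. Then $\PP[\abs{Z-\mu}\ge s\mu]\le2e^{-s^2\mu/3}$ for $0<s\le1$, and $\PP[Z\ge2\mu']\le e^{-\mu'/3}$ for $\mu'\ge\mu$.

Let $\Omega\subset[D]$ be a uniformly random subset of size $pD$, or the intersection of two independent such subsets. Then $\Var(\sum_{i\in\Omega}a_i)\le2p\sum_ia_i^2$ for all real $a_1,\dots,a_D$.
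\end{lem}

\begin{proof}
For the first part see \cite[Chapter 2]{JLR}. For the second, the indicators of $\Omega$ have a common variance $v\le p$ and a common covariance $-c$, with $0\le c\le v$. Their covariance matrix is $(v+c)\bI-c\boldsymbol 1\boldsymbol 1^\top\preceq2p\bI$.
\end{proof}

\end{document}
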